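# Limiting Privacy Breaches for Properties of Many Independent Records

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evfimievski, Gehrke and Srikant showed that a γ-amplifying randomization limits privacy breaches for every property of a single record, whatever the distribution of the data. We extend their guarantee to properties of many records. We keep their assumption that the records are independent and take finitely many values, and we allow arbitrary interaction between the server and the clients.

First, for properties of $k$ records, we find the exact value of γ at which a $\rho_1$-to-$\rho_2$ breach becomes possible. The case $k=1$ is the original theorem. Next, for any property fixed in advance, we bound the probability of a breach independently of the number of records. Put $\theta=(\gamma-1)/(\gamma+1)$. For fixed γ and $\rho_2$ and for $\rho_1\to0$, the worst-case probability is $\rho_1^{1/\theta^2+o(1)}$ for upward breaches and $\rho_1^{1/\theta^2-1+o(1)}$ for downward breaches. For upward breaches we determine it within a factor $O(\sqrt{\ln(1/\rho_1)})$. The main tool is a hypercontractive inequality whose exponents depend on γ alone.

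## 1. INTRODUCTION

In the randomization approach to data mining, each client perturbs its record before a server sees it. A *privacy breach* occurs when the server's belief in some property of the original data jumps from at most $\rho_1$ to at least $\rho_2$. The amplification theorem of Evfimievski, Gehrke and Srikant [8, Statement 1] excludes such jumps. It says that if no output is more than γ times as likely under one input as under another, and

$$\gamma<\frac{\rho_2}{\rho_1}\cdot\frac{1-\rho_1}{1-\rho_2},\tag{1}$$

then no property of a single record is breached. The hypothesis is now called local differential privacy [12], with $\varepsilon=\ln\gamma$.

Many sensitive facts, however, involve several records: that two clients bought the same item, that most members of a team are ill, or that one department earns less than another. We ask what amplification guarantees for such facts. Three lines of earlier work bear on the question.

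**Group Privacy** The odds of a property of $k$ independent records change by a factor of at most $\gamma^k$. Bun, Nelson and Stemmer [5] showed that in the local model the privacy loss of a group is at most $k\varepsilon^2/2+\varepsilon\sqrt{2k\ln(1/\delta)}$, except with probability δ. The closest result to our first one is the optimal composition theorem of Dong, Durfee and Rogers [6] for bounded-range mechanisms. Applied to priors and posteriors, it gives the order $\varepsilon\sqrt k$ and the convex hull of the attainable pairs $(\rho_1,\rho_2)$. All these bounds become vacuous as $k$ grows with γ fixed. Other extensions bound the number of records that an adversary guesses correctly [16], or treat one record under a correlated prior [9].

**Contraction** Asoodeh and Zhang [2] proved that a γ-amplifying operator contracts the Kullback-Leibler and $\chi^2$ divergences by the factor $\theta^2$. Without interaction, tensorization [17] then bounds the variance of the posterior probability of any property. The resulting bound on the probability of a breach does not depend on $k$. But it is of order $\rho_1$, which Markov's inequality gives even without randomization.

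**Hypercontractivity** Much stronger bounds are known when the records are *fair* bits, each flipped independently. They follow from the inequalities of Bonami [3] and Borell [4]; see [13]. For other priors, the standard theory concerns noise that resamples a record from its prior. There the reverse inequality holds uniformly [14], while the forward one deteriorates with the smallest probability of a value [18]. A privacy guarantee needs a bound that holds for every prior and every operator. We show that the exponents for fair bits have this property, even under interaction.

**Paper Outline** Section 2 gives the model and summarizes the results, and Section 3 defines breaches for many records. Section 4 determines when breaches are impossible. Section 5 determines how likely they can be otherwise. Section 6 lists open questions. The longest proof is in the Appendix.

## 2. OVERVIEW

### 2.1 Basic Notions

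**The Model** There are $N$ clients. Client $i$ holds a record $X_i$ from a finite set $V_X$. The server observes a random variable $Y$ with finitely many values. We write $X=(X_1,\dots,X_N)$ and $p[x\to y]=\mathbf P[Y=y\mid X=x]$.

**Assumptions** As in [8], the records are independent, and the privacy analysis takes their distributions $\mu_1,\dots,\mu_N$ as known to the server. These distributions are arbitrary and may differ. Throughout, $\gamma>1$ and

$$\theta=\frac{\gamma-1}{\gamma+1},\qquad \tau=\sqrt{1-\theta^2}.$$

**Randomization** One definition covers all the ways of collecting data that we consider.

**Definition 1.** *A γ-amplifying protocol is a family of transition probabilities of the form*

$$p[x\to y]=w_0(y)\prod_{i=1}^N w_i(x_i,y),\qquad w_0(y)>0,\quad 1\le w_i(x_i,y)\le\gamma.\tag{2}$$

The setting of [8], where each client applies a γ-amplifying operator once, has this form. So does any finite conversation in which the parties use independent coins, the server sees all messages, and changing one record changes the probability of a transcript by a factor of at most γ. To see this, group the conditional probabilities of the messages by sender and rescale. Clients may speak many times and in any order.

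The simplest example is *randomized response*. Here each record is a bit, and each client independently reports a bit according to the matrix $R$ with $R(x,x)=\gamma/(\gamma+1)$ and $R(x,1-x)=1/(\gamma+1)$.

### 2.2 Contributions

**Exact Threshold** Statement 1 gives an explicit number $\Gamma_k(\rho_1,\rho_2)$ such that amplification excludes all breaches of $k$-record properties if and only if $\gamma<\Gamma_k$. For $k=1$ this is condition (1).

**Properties of the Whole Database** Statement 2 is a hypercontractive inequality for independent records and any γ-amplifying protocol. Statement 3 deduces explicit bounds on the probability that a fixed property is breached. They involve neither $N$, nor $V_X$, nor the priors.

**Tightness** Statement 4 shows that the exponents in these bounds are optimal as $\rho_1\to0$ with γ and $\rho_2$ fixed. For upward breaches it goes further than the moment bounds do: thresholds on a sum of fair bits are the worst case up to a factor $O(\sqrt{\ln(1/\rho_1)})$.

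## 3. PRIVACY BREACHES

A *property* is a predicate $Q$ on $V_X^N$. It is a *$k$-record property* if it depends on at most $k$ coordinates. Its posterior probability is

$$\pi(y)=\mathbf P[Q(X)\mid Y=y].$$

The next definition is that of [8], applied to this larger class of properties.

**Definition 2.** *Let $0<\rho_1<\rho_2<1$. A value $y$ causes an* upward breach *if $\mathbf P[Q(X)]\le\rho_1$ and $\pi(y)\ge\rho_2$. It causes a* downward breach *if $\mathbf P[Q(X)]\ge\rho_2$ and $\pi(y)\le\rho_1$.*

**Example 1.** Each of three clients has a certain illness with probability 13.5%, and they use randomized response with $\gamma=10$. By (1), no single record suffers a 5%-to-50% breach. The property "at least two of the three are ill" has prior probability just under 5%. If all three report illness, its probability becomes 66%.

For properties of very many records, some value of $y$ will cause a breach. We therefore also measure how often this happens.

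**Definition 3.** *The* worst-case breach probability *$\delta^{\uparrow}(\gamma,\rho_1,\rho_2)$ is the supremum of the probability that $Y$ causes an upward breach of $Q$. The supremum is over all $N$, finite sets $V_X$, independent priors, γ-amplifying protocols and properties $Q$. The quantity $\delta^{\downarrow}$ is defined in the same way for downward breaches.*

## 4. AMPLIFICATION FOR $k$ RECORDS

For $1\le\ell\le k$ and $0<\rho<1$, let $t$ be the unique bias with $\mathbf P[\mathrm{Bin}(k,t)\ge\ell]=\rho$, and let $\omega_\ell(\rho)=t/(1-t)$ be its odds. Define

$$\Gamma_k(\rho_1,\rho_2)=\min_{1\le\ell\le k}\frac{\omega_\ell(\rho_2)}{\omega_\ell(\rho_1)}.$$

**Statement 1.** *Let the records be independent and the protocol γ-amplifying. If $\gamma<\Gamma_k(\rho_1,\rho_2)$, then no value $y$ causes an upward or downward breach of any $k$-record property. If $\gamma\ge\Gamma_k(\rho_1,\rho_2)$, then each kind of breach occurs for randomized response on $k$ independent bits with a suitable common bias.*

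**Proof.** Suppose $\gamma\ge\Gamma_k$, and let $\ell$ attain the minimum. Take bits with odds $\omega_\ell(\rho_1)$ and the property "at least $\ell$ bits equal 1". The all-ones report multiplies the odds of every bit by γ, which causes an upward breach. Bits with odds $\omega_\ell(\rho_2)$ and the all-zeros report give a downward breach.

For the other direction, note that $\omega_{k+1-\ell}(1-\rho)=1/\omega_\ell(\rho)$, so $\Gamma_k(1-\rho_2,1-\rho_1)=\Gamma_k(\rho_1,\rho_2)$. Negating the property therefore reduces downward breaches to upward ones. Assume that $y$ causes an upward breach of a property $Q$ of $X_1,\dots,X_k$. We show in three steps that $\gamma\ge\Gamma_k$.

*Step 1: from records to coins.* By (2), the posterior is the product of the distributions proportional to $\mu_i(x)w_i(x,y)$. Under the prior, attach to each $X_i$ a coin that shows heads with probability $(w_i(X_i,y)-1)/(\gamma-1)$. The $k$ coins are independent. Let $t_1,\dots,t_k$ be their biases, let $S$ be the number of heads, and put $\phi(j)=\mathbf P[Q\mid S=j]$, or $0$ where this is undefined. Since $\mathbf E[\gamma^S\mid X]=\prod_{i\le k}w_i(X_i,y)$, we have

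$$\mathbf P[Q]=\mathbf E\,\phi(S),\qquad \pi(y)=\frac{\mathbf E[\phi(S)\gamma^S]}{\mathbf E[\gamma^S]}.\tag{3}$$

Weighting by $\gamma^S$ keeps the coins independent and multiplies their odds by γ.

*Step 2: equal biases.* We adapt an argument of Hoeffding [10]. Keep φ and the value of $\mathbf E\phi(S)$ fixed, and maximize the fraction in (3) over $(t_1,\dots,t_k)\in[0,1]^k$. Call the maximum β, so that $\beta\ge\rho_2$. Among the maximizers, choose one for which $(\sum_i t_i,\sum_{i<j}t_it_j)$ is lexicographically largest.

Suppose two biases in $(0,1)$ differ, say $t_1\ne t_2$. Then $u=t_1+t_2$ and $v=t_1t_2$ are local coordinates for $(t_1,t_2)$, and the expectation of any function of $S$ is affine in $(u,v)$. Take a short segment, centered at our point, on which $\mathbf E\phi(S)$ is constant. The affine function $\mathbf E[(\phi(S)-\beta)\gamma^S]$ is nonpositive on the segment and zero at its center, so it vanishes on the segment. Thus the whole segment consists of maximizers, and one of its ends is lexicographically larger than its center. This is a contradiction.

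So all biases other than 0 and 1 have a common value $t$. There is at least one such coin, because $\beta>\mathbf E\phi(S)$. Hence $\phi(S)$ can be viewed as a randomized test on $k$ coins of bias $t$, which may ignore some of them. It accepts with probability at most $\rho_1$, and with probability at least $\rho_2$ once the odds are multiplied by γ. By the Neyman-Pearson lemma, the same holds for a test with acceptance probability

$$F_r(t)=\mathbf P[\mathrm{Bin}(k,t)>\ell]+r\,b(t),\qquad b(t)=\mathbf P[\mathrm{Bin}(k,t)=\ell],$$

for some $0\le\ell\le k$ and some $r=r_0\in[0,1]$.

*Step 3: removing the randomization.* Let $\xi=\ln(t/(1-t))$. Differentiating the binomial tails gives

$$\frac{\partial F_r}{\partial \xi}=b(t)D_r(t),\qquad D_r(t)=(1-r)(k-\ell)\,t+r\ell\,(1-t).$$

Here $D_r>0$ unless $F_r$ is constant. Let $\xi_1(r)<\xi_2(r)$ be the points at which $F_r$ equals $\rho_1$ and $\rho_2$. By Step 2 they exist at $r_0$, and $\xi_2(r_0)-\xi_1(r_0)\le\ln\gamma$.

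Implicit differentiation gives $d\xi_j/dr=-1/D_r$, evaluated at $\xi_j$. The function $D_r$ is affine in $t$ with slope $k-\ell-rk$. So the derivative of $\xi_2-\xi_1$ has the sign of $k-\ell-rk$. If $r_0\le(k-\ell)/k$ we decrease $r$ to 0, and otherwise we increase it to 1. In both cases $\xi_2-\xi_1$ does not grow.

The two points exist throughout this motion. For $0<\ell<k$, the range of $F_r$ is always $(0,1)$. For $\ell=0$, we decrease $r$ and the range $(r,1)$ expands. For $\ell=k$, we have $r_0>0$, so we increase $r$ and the range $(0,r)$ expands.

We end at a test "at least $\ell'$ heads" with $1\le\ell'\le k$ and $\omega_{\ell'}(\rho_2)/\omega_{\ell'}(\rho_1)\le\gamma$. □

| $k$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Group privacy, $19^{1/k}$ | 19 | 4.4 | 2.7 | 1.8 | 1.3 |
| Exact threshold $\Gamma_k$ | 19 | 8.4 | 6.4 | 4.2 | 2.8 |

Table 1: Limits on γ that exclude 5%-to-50% breaches of $k$-record properties (rounded).

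The threshold cannot be read off from a convex hull. Already for $k=2$, the boundary of the attainable pairs $(\rho_1,\rho_2)$ is the upper envelope of the two curves $\ell=1$ and $\ell=2$. They cross on the line $\rho_1+\rho_2=1$ with slopes $\big((1+\sqrt{\rho_2})/(1+\sqrt{\rho_1})\big)^{\pm1}$, so the attainable set is not convex.

## 5. AMPLIFICATION FOR THE WHOLE DATABASE

Taking $\ell=\lceil k/2\rceil$ shows that $\Gamma_k\to1$ as $k\to\infty$. So no fixed γ excludes all breaches of all properties. We now show that breaches nevertheless remain rare.

### 5.1 General Approach

**Statement 2.** *Let the records be independent and the protocol γ-amplifying. Let $q>1$ or $q<0$, and suppose that $\alpha=1+\theta^2(q-1)$ is nonzero. Then every $f:V_X^N\to(0,\infty)$ satisfies*

$$\mathbf E\big[\,\mathbf E[f(X)\mid Y]^q\,\big]\le\big(\mathbf E f(X)^\alpha\big)^{q/\alpha}.\tag{4}$$

We need two lemmas. The first removes both the large domain and the interaction. Its first step resembles the reduction to binary inputs in [15]. Its second step, that randomized response can simulate any protocol on bits, is due to Kairouz, Oh and Viswanath [11].

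**Lemma 1.** *Let $f,g$ be real functions on $V_X^N$, and let ψ be convex on an interval containing the values of $f$. Given independent priors and a γ-amplifying protocol, one can replace each record by a function of an independent nondegenerate bit, and the protocol by randomized response on these bits, so that $\mathbf E\,g(X)$ is unchanged and $\mathbf E\,\psi(\mathbf E[f(X)\mid Y])$ does not decrease.*

**Proof.** The quantity of interest is

$$\sum_y \mathbf P[Y=y]\;\psi\!\left(\frac{\mathbf E[f(X)1_{Y=y}]}{\mathbf P[Y=y]}\right).$$

Fix the protocol and $\mu_2,\dots,\mu_N$. The numerators and denominators are linear in $\mu_1$, and $(u,v)\mapsto v\,\psi(u/v)$ is convex. So the sum is convex in $\mu_1$.

The distributions $\mu_1$ that give the prescribed value of $\mathbf E g$ form a simplex cut by one linear equation. The maximum over this polytope is attained at a vertex, and a vertex is supported on at most two points. Replace $\mu_1$ by this vertex, and then do the same for $\mu_2,\dots,\mu_N$ in turn. Each record is now a function of a bit. For a constant record we use a fair bit.

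As a function of that bit, $w_i(\cdot,y)$ has two values whose ratio lies in $[1/\gamma,\gamma]$. Hence it is a nonnegative combination of the two columns of $R$. By (2),

$$p[x\to y]=\sum_{z\in\{0,1\}^N}R^{\otimes N}(x,z)\,C(z,y)\qquad\text{with } C\ge0.$$

Summing over $y$ shows that $R^{\otimes N}$ maps the vector $\sum_yC(\cdot,y)$ to the all-ones vector. Since $R^{\otimes N}$ is stochastic and invertible, $\sum_yC(z,y)=1$ for every $z$. So $Y$ can be generated from the output $Z$ of randomized response. Then $\mathbf E[f\mid Y]=\mathbf E[\mathbf E[f\mid Z]\mid Y]$, and Jensen's inequality completes the proof. □

The bits produced by Lemma 1 have arbitrary biases, so the classical inequalities do not apply to them. We use the fact that reweighting rows and columns of a $2\times2$ table preserves its cross ratio. The idea of turning a correlation bound under all reweightings into concavity comes from the theory of entropic independence [1].

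**Lemma 2.** *Inequality (4) holds for randomized response on one nondegenerate bit of any bias.*

**Proof.** Consider two bits whose joint probabilities $a,b,c,d$, listed row by row, satisfy $ad/(bc)=\gamma^2$. By Cauchy-Schwarz, both $(a+b)(c+d)$ and $(a+c)(b+d)$ are at least $(\sqrt{ad}+\sqrt{bc})^2$. So the correlation of the bits is at most Yule's coefficient [19]:

$$0\le\frac{ad-bc}{\sqrt{(a+b)(c+d)(a+c)(b+d)}}\le\frac{\sqrt{ad}-\sqrt{bc}}{\sqrt{ad}+\sqrt{bc}}=\theta.\tag{5}$$

Put $s=1/\alpha$, $r=q/\alpha$ and $F=f^\alpha$. For $0\le t\le1$ define

$$F_t=1+t(F-1),\quad h_t(y)=\mathbf E[F_t^s\mid Y=y],\quad W(t)=\mathbf E\,h_t(Y)^q,\quad n(t)=W(t)^{1/r}.$$

Fix $t$, and let a tilde refer to the probability distribution

$$\tilde{\mathbf P}(x,y)=\mathbf P(x,y)\,F_t(x)^s\,h_t(y)^{q-1}/W(t).$$

Its cross ratio is still $\gamma^2$. Let $\varphi=(F-1)/F_t$ and $m(y)=\tilde{\mathbf E}[\varphi\mid Y=y]$. Both variables are binary, so (5) gives $\widetilde{\mathrm{Var}}\,m\le\theta^2\,\widetilde{\mathrm{Var}}\,\varphi$.

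We have $h_t'/h_t=sm$ and $h_t''/h_t=s(s-1)\tilde{\mathbf E}[\varphi^2\mid Y]$. Using $s-1=-s\theta^2(q-1)$, we get

$$\frac{W'}{W}=r\,\tilde{\mathbf E}\varphi,\qquad \frac{W''}{W}=q(q-1)s^2\big(\tilde{\mathbf E}m^2-\theta^2\tilde{\mathbf E}\varphi^2\big).$$

Also $r(1-r)=-q(q-1)s^2(1-\theta^2)$. Therefore

$$\frac{r\,n''}{n}=\frac{W''}{W}+r(1-r)(\tilde{\mathbf E}\varphi)^2=q(q-1)s^2\big(\widetilde{\mathrm{Var}}\,m-\theta^2\,\widetilde{\mathrm{Var}}\,\varphi\big)\le0.$$

So $r\,n(t)$ is concave. Since $n(0)=1$ and $n'(0)=\mathbf EF-1$, we obtain $r\,n(1)\le r\,\mathbf EF$. For either sign of $r$, this says that $W(1)\le(\mathbf EF)^r$, which is (4). □

**Proof of Statement 2.** Apply Lemma 1 with $g=f^\alpha$ and $\psi(u)=u^q$. It remains to treat randomized response on independent bits, which we do by the usual induction on $N$. Note that $r=q/\alpha$ satisfies $r>1$ or $r<0$.

Let $X'=(X_2,\dots,X_N)$ and $f_z(X')=\mathbf E[f(X)\mid Y_1=z,X']$. Then

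$$\mathbf E\big[\mathbf E[f\mid Y]^q\big]\le\mathbf E_{Y_1}\big(\mathbf E_{X'}f_{Y_1}^\alpha\big)^r\le\Big(\mathbf E_{X'}\big(\mathbf E_{Y_1}f_{Y_1}^q\big)^{1/r}\Big)^r\le(\mathbf Ef^\alpha)^r.$$

The first step is the induction hypothesis. The second is Minkowski's inequality, in its reverse form when $r<0$. The third is Lemma 2 for each value of $X'$. □

### 5.2 The Probability of a Breach

**Statement 3.** *Let $L_j=\ln(1/\rho_j)$ for $j=1,2$, and suppose $\tau^2L_1>L_2$. Then*

$$\delta^\uparrow\le\exp\left(-\frac{(\sqrt{L_1}-\tau\sqrt{L_2})^2}{\theta^2}\right),\qquad \delta^\downarrow\le\exp\left(-\frac{(\tau\sqrt{L_1}-\sqrt{L_2})^2}{\theta^2}\right).$$

**Proof.** For $\alpha>0$, apply (4) to $f=1_Q+\eta$ and let $\eta\to0$. This gives

$$\mathbf E\,\pi(Y)^q\le\mathbf P[Q]^{q/\alpha},\qquad q=(\alpha-\tau^2)/\theta^2.$$

If $\mathbf P[Q]\le\rho_1$, take $\alpha=\tau\sqrt{L_1/L_2}>1$. Then $q>1$, and Markov's inequality gives $\mathbf P[\pi\ge\rho_2]\le\rho_1^{q/\alpha}\rho_2^{-q}$. This is the first bound.

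If $\mathbf P[Q]\ge\rho_2$, take $\alpha=\tau\sqrt{L_2/L_1}<\tau^2$. Then $q<0$, and $\mathbf P[\pi\le\rho_1]\le\rho_2^{q/\alpha}\rho_1^{-q}$. This is the second bound. □

**Example 2.** Let $\gamma=2$. Any given property of the database suffers a 1%-to-50% breach with probability below $10^{-7}$, however many records it involves. The variance bound from Section 1 gives about $5\cdot10^{-3}$.

Three hypotheses of Statement 3 cannot be dropped.

1. *Independence.* If all clients hold the same bit, the server learns it as $N\to\infty$.
2. *Local randomization.* A differentially private curator who publishes a noisy count reveals, with probability tending to one, whether a sum of $N$ fair bits exceeds a given quantile.
3. *A property fixed in advance.* After seeing the randomized responses $y$ to many fair bits, the server can name the property "$X$ agrees with $y$ unusually often". Its prior probability tends to 0 and its posterior probability to 1.

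A fixed list of properties can be handled by a union bound. Statement 1 needs no restriction of the third kind.

### 5.3 Tightness

Let $\bar\Phi(u)$ be the probability that a standard normal variable exceeds $u$.

**Statement 4.** *Define $a$ and $c$ by $\bar\Phi(a)=\rho_1$ and $\bar\Phi(c)=\rho_2$. Then*

$$\delta^\uparrow\ge\bar\Phi\Big(\frac{a-\tau c}{\theta}\Big),\qquad\delta^\downarrow\ge\bar\Phi\Big(\frac{\tau a-c}{\theta}\Big).\tag{6}$$

*Moreover, for fixed γ and $\rho_2$ there is a constant $C$ such that, for all sufficiently small $\rho_1$,*

$$\delta^\uparrow\le C\sqrt{\ln(1/\rho_1)}\;\bar\Phi\Big(\frac{a-\tau c}{\theta}\Big).\tag{7}$$

We prove this in Appendix A. Since $a^2\sim2\ln(1/\rho_1)$, Statements 3 and 4 give

$$\delta^\uparrow=\rho_1^{1/\theta^2+o(1)},\qquad\delta^\downarrow=\rho_1^{1/\theta^2-1+o(1)}$$

for fixed γ and $\rho_2$ as $\rho_1\to0$. For upward breaches, Statement 3 alone exceeds the lower bound by a factor $\exp(\Theta(\sqrt{\ln(1/\rho_1)}))$. Inequality (7) reduces this factor to $O(\sqrt{\ln(1/\rho_1)})$.

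## 6. CONCLUSION

For independent records, amplification protects much more than single-record properties. It excludes all breaches of $k$-record properties exactly when $\gamma<\Gamma_k$. It also makes a large change in belief about any fixed property unlikely, uniformly in the size of the database. Neither guarantee requires the designer to know the priors, and both hold under interaction.

We leave three questions open.

- Can the factor $\sqrt{\ln(1/\rho_1)}$ in (7) be removed?
- Does an analogue of (7) hold for downward breaches, where we have determined only the exponent?
- What is the worst-case breach probability for a given $k$ when γ is slightly above $\Gamma_k$?

## APPENDIX

## A. PROOF OF STATEMENT 4

We use the Berry-Esseen theorem in the following form. Suppose a sum of independent variables has variance $V>0$, and each term stays within $D$ of its mean. Then the distribution function of the standardized sum is uniformly within $D/\sqrt V$ of the normal one.

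### A.1 The Lower Bounds

Apply randomized response to $N$ fair bits, written as $\pm1$. Let $Q$ be the property $\sum_iX_i>d\sqrt N$. Given $Y$, the records are independent with means $\theta Y_i$ and variances $\tau^2$. So, uniformly in $Y$ as $N\to\infty$,

$$\pi(Y)=\bar\Phi\Big(\frac{d-\theta U}{\tau}\Big)+o(1),\qquad U=\frac1{\sqrt N}\sum_iY_i.$$

Also $\mathbf P[Q]\to\bar\Phi(d)$, and $U$ is asymptotically standard normal. For $d>a$, the probability of an upward breach therefore tends to $\bar\Phi((d-\tau c)/\theta)$. For $d<c$, the probability of a downward breach tends to $\bar\Phi((\tau a-d)/\theta)$. Letting $d\downarrow a$ and $d\uparrow c$ proves (6). □

### A.2 The Upper Bound

Write $L=\ln(1/\rho_1)$ and $T=L-\frac12\ln L$.

**Lemma 3.** *Fix γ and $c_0>0$. There is a constant $C_0$ such that the following holds for all sufficiently large $L$ and all $|z|\le c_0$. Let $K>0$ solve*

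$$\theta^2K+z\,\theta\tau\sqrt{2K}=T,\tag{8}$$

*and put $\lambda=\bar\Phi(z)+C_0/\sqrt L$. Then, for independent records, a γ-amplifying protocol and a property with $\mathbf P[Q]\le\rho_1$,*

$$\mathbf E\,(\pi(Y)-\lambda)_+\le C_0\,e^{-K}/\sqrt L.$$

**Proof.** By Lemma 1 with $f=g=1_Q$, we may assume randomized response on independent bits. It suffices to show that every event $B$ determined by $Y$, with $\mathbf P[B]>0$, satisfies

$$\mathbf P[Q,B]\le\lambda\,\mathbf P[B]+C_0e^{-K}/\sqrt L.\tag{9}$$

All implied constants below depend only on γ and $c_0$. Put $\sigma=\theta\tau\sqrt{2K}$, so that $T=\theta^2K+z\sigma$. By (8), $K\sim L/\theta^2$, and σ has order $\sqrt L$.

*Step 1: a change of measure.* We factor the conditioning on $B$ one report at a time, a discrete analogue of the Föllmer drift used in [7]. Define

$$u_i(y_i\mid y_{<i})=\frac{\mathbf P[B\mid y_{\le i}]}{\mathbf P[B\mid y_{<i}]},\qquad v_i(x_i\mid y_{<i})=\sum_{y_i}R(x_i,y_i)\,u_i(y_i\mid y_{<i}),$$

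with $u_i=1$ when the denominator is zero. For fixed $y_{<i}$, the function $v_i$ is positive, has mean 1 under $\mu_i$, and takes two values whose ratio is at most γ.

Let $G(x,y)=\prod_iv_i(x_i\mid y_{<i})$. Since $\prod_iu_i=1_B/\mathbf P[B]$,

$$\frac{\mathbf P[X=x,Y=y\mid B]}{G(x,y)}=\prod_i\mu_i(x_i)\,\frac{R(x_i,y_i)\,u_i(y_i\mid y_{<i})}{v_i(x_i\mid y_{<i})}.$$

Each fraction on the right sums to 1 over $y_i$. Summing over $y_N,\dots,y_1$ in this order, and then over the $x$ that satisfy $Q$, gives $\mathbf E[1_Q/G\mid B]=\mathbf P[Q]$. Hence

$$\mathbf P[Q,\ \ln G\le T\mid B]\le\rho_1e^T=L^{-1/2}.$$

With $H(y)=\mathbf P[\ln G>T\mid Y=y]$, we obtain

$$\mathbf P[Q,B]\le L^{-1/2}\,\mathbf P[B]+\mathbf E[1_BH(Y)].\tag{10}$$

*Step 2: moments of both signs.* Given $Y=y$, the variable $\ln G$ is a sum of independent terms, each with range at most $\ln\gamma$. Let $m$ and $V$ be its conditional mean and variance, and let

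$$\Lambda_y(s)=\ln\mathbf E[G^s\mid Y=y].$$

For $0<|s|<1$, the exponent $\alpha=1/s$ corresponds to $q(s)=(1-s\tau^2)/(s\theta^2)$, which is above 1 or below 0. For fixed $y_{<i}$, Lemma 2 with $f=v_i^s$ gives

$$\mathbf E_{Y_i}\big[\mathbf E[v_i^s\mid Y_i]^{q(s)}\big]\le1.$$

The $Y_i$ are independent. Integrating out $Y_N,\dots,Y_1$ in turn yields $\mathbf E\exp(q(s)\Lambda_Y(s))\le1$.

Set $M=8\big(c_0+1+\bar\Phi(c_0)^{-1/2}\big)$ and $s_0=M/\sigma$, which tends to 0 as $L$ grows. Define

$$\Delta(y)=\max_{s=\pm s_0}\big(q(s)\Lambda_y(s)-K\big)_+.$$

Since $u_+\le e^u$ for all real $u$,

$$\mathbf E\,\Delta(Y)\le2e^{-K}.\tag{11}$$

*Step 3: the mean and the variance.* Fix $y$. The third cumulant of a bounded variable is at most its range times its variance in absolute value. Applying this to each term under exponential reweighting gives $|\Lambda_y'''|\le(\ln\gamma)\Lambda_y''$. So for $s=\pm s_0$,

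$$\Lambda_y(s)/s=m+sV/2+O(s^2V).$$

On the other hand, $s\,q(s)>0$ and $s^2K=O(1)$, so the definition of Δ gives

$$\frac{\Lambda_y(s)}s\le\frac{\theta^2(K+\Delta)}{1-s\tau^2}=\theta^2K+\frac{s\sigma^2}2+O(1+\Delta).$$

Choose the sign of $s$ to agree with that of $V-\sigma^2$. We have $s^2V\le M^2+s_0^2|V-\sigma^2|$. For large $L$, the error $O(s^2V)$ is thus at most $O(1)+s_0|V-\sigma^2|/4$. Hence

$$m+\frac{s_0}4|V-\sigma^2|\le\theta^2K+C_1(1+\Delta)$$

for a constant $C_1$. Since $|V-\sigma^2|\ge\sigma|\sqrt V-\sigma|$, we conclude that

$$T-m\ge z\sigma+\frac M4\,|\sqrt V-\sigma|-C_1(1+\Delta).\tag{12}$$

*Step 4: normal approximation.* We claim that

$$H(y)\le\bar\Phi(z)+O\big((1+\Delta(y))/\sqrt L\big).\tag{13}$$

This is trivial if $C_1(1+\Delta)\ge\sigma$, so assume the contrary.

If $\sqrt V\ge\sigma/2$, then (12) and $M/4\ge|z|$ give $T-m\ge z\sqrt V-C_1(1+\Delta)$. The Berry-Esseen theorem and the Lipschitz continuity of $\bar\Phi$ now give (13).

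If $\sqrt V<\sigma/2$, then (12) gives

$$T-m\ge(M/8-c_0-1)\,\sigma=\bar\Phi(c_0)^{-1/2}\sigma.$$

By Chebyshev's inequality, $H(y)\le\bar\Phi(c_0)\le\bar\Phi(z)$. This proves (13).

Substituting (13) into (10) and using (11) proves (9). □

**Proof of (7).** Apply Lemma 3 with $c_0=|c|+1$, and with $z$ defined by

$$\bar\Phi(z)=\rho_2-(C_0+1)/\sqrt L.$$

Then $z=c+O(L^{-1/2})$, so $|z|\le c_0$ for large $L$, and $\lambda=\rho_2-L^{-1/2}$. Markov's inequality gives

$$\mathbf P[\pi(Y)\ge\rho_2]\le\sqrt L\;\mathbf E(\pi(Y)-\lambda)_+\le C_0e^{-K}.$$

It remains to evaluate $K$. Completing the square in (8) gives

$$\theta\sqrt{2K}=\sqrt{2T+\tau^2z^2}-\tau z.$$

The estimate $\bar\Phi(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$ shows that $a^2=2T+O(1)$. Therefore $\sqrt{2K}=b+O(L^{-1/2})$, where $b=(a-\tau c)/\theta$ has order $\sqrt L$. So $K=b^2/2+O(1)$, and the same estimate gives

$$e^{-K}=O\big(b\,\bar\Phi(b)\big)=O\big(\sqrt L\,\bar\Phi(b)\big).$$

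This proves (7). □
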